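# Counting Exact Pure Equilibria on Weighted and Directed Graphs via Colored Digraphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored digraphon mean field games yield approximate equilibria for most agents of a large weighted and directed network. We ask whether the sampled network also has deterministic equilibria that are exact for every agent, and how many. We answer this for the symmetric Beach game with any number of locations and any nondegenerate Lipschitz colored digraphon. For nonnegative integer weights, the $N$ agent game has with high probability $\exp((\Lambda+o(1))\sqrt N)$ such equilibria near the uniform mean field equilibrium. The constant $\Lambda>0$ is an explicit integral along the diagonal of the digraphon. In monotone games, the sign of a similar integral decides whether strict equilibria exist there. As a special case, dense random digraphs have exact majority bisections, which were previously known only up to $o(N)$ exceptional vertices.

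## I. Introduction

Mean field games replace a large population of agents by a continuum, and graphon mean field games do the same for agents on a network [2]. Fabian, Cui and Koeppl [1] extended this approach to weighted and directed networks using the colored digraphons of [3]. They show that an equilibrium of their colored digraphon mean field game (CDMFG) induces an $(\epsilon,p)$-Markov-Nash equilibrium of the finite game: all but a fraction $p$ of the agents can gain at most $\epsilon$ by deviating.

One of their examples is a Beach game in which agents avoid disliked neighbors. On an undirected graph, a one-shot game of this kind has a potential, so deterministic policies achieve $\epsilon=p=0$. Directions destroy this argument. Pure equilibria may fail to exist, and deciding their existence is NP-hard [4]. It is therefore natural to ask what happens on the graphs sampled in [1], and whether the answer can be read off from the digraphon.

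The closest result we know is due to Anastos, Cooley, Kang and Kwan [5, Theorem 1.7]. In our language, they treat two locations and an unweighted constant digraphon, also at vanishing densities. They find a profile in which all but $o(N)$ agents play a best response. Minzer, Sah and Sawhney [6] obtain exact bisections of the undirected graph $\mathbb G(N,1/2)$. Their argument uses a slack of order $\sqrt N$ at every vertex, whereas in the directed case even a slack of one can be impossible, as we will see. Fixed points of asymmetric spin glasses were studied in physics [7], and pure equilibria of graphical games with independent random payoff tables in [8].

This paper contributes the following: i) we prove that exact pure equilibria exist with high probability, for any number of locations and colors; ii) we determine the leading order of the logarithm of their number; iii) we obtain a sharp criterion for strict equilibria in monotone games; and iv) we evaluate the results on a digraphon from [1] and on random digraphs, where they remove the exceptional vertices of [5] in the dense case.

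Two ideas come from earlier work. Revealing constraints one at a time is standard for perceptron models [9], [10], and comparison with product measures on a few cells is the mean field method of [11]. We combine them so that the loss in the number of solutions controls its own growth.

## II. Colored Digraphons

A $k$-digraphon is a tuple $\mathbf W=(W^1,\dots,W^k)$ of measurable functions $[0,1]^2\to[0,1]$ that add up to one. We sample graphs as in [1]. Agents receive independent uniform labels $x_1,\dots,x_N\in[0,1]$. The edge $j\to i$ gets color $h$ with probability $W^h(x_j,x_i)$, independently over ordered pairs.

Color $h$ has a weight $\omega_h\in\mathbb Z$, and $A_{ji}$ denotes the weight of $j\to i$. Let $m(\beta,\alpha)$, $v(\beta,\alpha)$ and $w(\beta,\alpha)$ be the mean, variance and third cumulant of the weight under $\mathbf W(\beta,\alpha)$. Put
$$s(\alpha)^2:=\int_0^1v(\beta,\alpha)\,\mathrm d\beta .$$
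A point $(\beta,\alpha)$ is *degenerate* if the differences of the weights $\omega_h$ with $W^h(\beta,\alpha)>0$ do not generate $\mathbb Z$. The following is assumed throughout.

**Assumption 1.** The functions $W^h$ are Lipschitz, and the degenerate points meet every horizontal and every vertical line in a null set.

We number the agents by increasing label. With high probability (whp), $|x_j-j/N|\le N^{-0.49}$ for all $j$. We condition on such labels, and all estimates are uniform in them. The letters $c,C$ denote positive constants independent of $N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

For all $\eta,\varepsilon>0$ there is $c>0$ such that, for large $N$ and every $i$, all but $\eta N$ agents $j$ satisfy
$$\min\Big\{v(x_j,x_i),\ v(x_i,x_j),\ 1-\max_{\varepsilon\le|t|\le\pi}|\mathbb E e^{\mathrm itA_{ji}}|\Big\}\ge c.\tag{1}$$
Indeed, the left side equals $f(x_j,x_i)$ for a continuous $f$ with $f(\cdot,\alpha)>0$ almost everywhere for each $\alpha$. By Dini's theorem, $\int(1-f(\beta,\alpha)/2c)_+\,\mathrm d\beta\to0$ uniformly in $\alpha$ as $c\downarrow0$. For fixed $c$, the Riemann sums converge uniformly, which gives (1). Note also that $s$ is continuous and positive.

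## III. Finite Agent Model

We consider the Beach game with $q\ge2$ equally attractive locations and one move. In the notation of [1], $\mathcal X=\{0\}\cup[q]$, $\mathcal U=[q]$ and $T=2$. Agents start in state $0$, which has reward zero, and move to $X^i_1=U^i_0$. The reward in state $x\in[q]$ is $-\sum_h\omega_h\mathbb G^i_{t,h,\mathrm{in}}(x)$.

A tuple of deterministic policies amounts to a *profile* $\sigma\in[q]^N$. A loop costs the same at every location. Up to this constant, agent $i$ pays $H_i^a(\sigma)/N$ at location $a$, where
$$H_i^a(\sigma):=\sum_{j\ne i:\ \sigma_j=a}A_{ji}.$$

**Definition 1.** For a fixed $\kappa\in\mathbb Z$, a profile $\sigma$ is a *$\kappa$-equilibrium* if the event
$$E_i(\sigma):=\{H_i^{\sigma_i}(\sigma)+\kappa\le H_i^b(\sigma)\ \text{ for all } b\neq\sigma_i\}$$
holds for every $i$. The number of $\kappa$-equilibria is denoted by $Z_N$.

Thus $\kappa=0$ gives the pure equilibria with $\epsilon=p=0$, and $\kappa=1$ gives the strict ones. The event $E_i(\sigma)$ depends only on the edges into $i$, so events belonging to different agents are independent. We write $p_i(\sigma):=\mathbb P(E_i(\sigma))$.

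## IV. Colored Digraphon Mean Field Game

In the limiting game, agent $\alpha$ pays $\int m(\beta,\alpha)\mu_1^\beta(a)\,\mathrm d\beta$ at location $a$. Choosing locations uniformly at random is always an equilibrium. The game is *monotone* if $\iint m(\beta,\alpha)f(\beta)f(\alpha)\ge0$ for all bounded $f$. It is *strictly monotone* if equality forces $f=0$ almost everywhere.

Let $\chi(a):=e_a-\mathbf 1/q\in\mathbf 1^\perp\subset\mathbb R^q$. Fix any sequence $\delta_N\to0$ with $\delta_N\ge N^{-1/4}$. A profile is *balanced* if $|\sum_{j\le l}\chi(\sigma_j)|\le\delta_NN$ for all $l$. This says that its empirical mean field is weakly close to the uniform equilibrium. Let $Z_N^{\rm b}$ count the balanced $\kappa$-equilibria. A profile is *equitable* if its class sizes differ by at most one.

Let $g$ be a standard Gaussian vector in $\mathbb R^q$ and $\gamma_q:=\mathbb E\max_ag_a$. Define
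$$\lambda(\alpha):=\sqrt q\,\gamma_q\,\frac{m(\alpha,\alpha)+\frac12-\kappa}{s(\alpha)},\qquad \Lambda:=\int_0^1\lambda(\alpha)\,\mathrm d\alpha .\tag{2}$$
The term $m(\alpha,\alpha)$ arises because an agent does not crowd its own location. The term $\frac12-\kappa$ arises from ties.

To make this precise, put $F_i^f(\sigma):=\sum_jf(x_j,x_i)\chi(\sigma_j)$ for a kernel $f$, and
$$\theta_i(\sigma):=N^{-1/2}F_i^m(\sigma),\qquad V_{i,b}(\sigma):=\frac1N\sum_{j:\ \sigma_j=b}v(x_j,x_i).$$
Let $\mathrm{He}(x):=x^3-3x$ and $a^*=a^*(\theta,V):=\arg\min_b(\theta_b+\sqrt{V_b}\,g_b)$.

**Lemma 1.** There are bounded numbers $t_i$ such that, uniformly over $i$ and balanced $\sigma$, we have $p_i(\sigma)=\Pi_i(\sigma_i,\theta_i(\sigma),V_i(\sigma))+o(N^{-1/2})$, where
$$\Pi_i(a,\theta,V):=\mathbb E\Big[\mathbf 1_{\{a^*=a\}}\Big(1+\frac{t_i\sum_b\mathrm{He}(g_b)-\lambda(x_i)g_a/\gamma_q}{\sqrt N}\Big)\Big].$$
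Moreover,
$$\sum_a\Pi_i(a,\theta,V)=1+\frac{\lambda(x_i)\psi(\theta,V)}{\sqrt N},\qquad \psi:=\frac{\mathbb E[-g_{a^*}]}{\gamma_q}\in[0,1],\tag{3}$$
and $\psi=1$ if $\theta=0$ and all $V_b$ agree.

*Proof.* Let $a=\sigma_i$. Apply the expansion in Lemma 4 of the Appendix to the variables $H_i^b$ and the forms $H_i^b-H_i^a$. By balance, their variances are $N(s(x_i)^2/q+o(1))$ and their third cumulants are $N(\int w(\beta,x_i)\,\mathrm d\beta/q+o(1))$. This gives the term with $t_i$.

Omitting $j=i$ changes $V_{i,a}$ by $O(1/N)$. Together with the threshold $\kappa-\frac12$ in Lemma 4, it also lowers $\theta_{i,a}$ by $(m(x_i,x_i)+\frac12-\kappa)/\sqrt N$. Shifting $g_a$ by $-\delta$ multiplies its density by a factor that equals $1-\delta g_a$ up to $O(\delta^2)$ in $L^2$. This gives the term with $\lambda$.

For (3), note that $\mathbb E\,\mathrm{He}(g_b)=0$ and $-g_{a^*}\le\max_b(-g_b)$, with equality in the symmetric case. Also $\mathbb E[g_a\mathbf 1_{\{a^*=a\}}]\le0$, because the indicator decreases in $g_a$. ∎

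## V. Exact Equilibria via CDMFGs

Our results are a lower bound, an upper bound, and conditions under which they match.

**Theorem 1.** If $\Lambda>0$, then whp there are at least $\exp((\Lambda-o(1))\sqrt N)$ balanced and equitable $\kappa$-equilibria.

**Theorem 2.** We have $\mathbb EZ_N^{\rm b}\le\exp((\int\lambda_++o(1))\sqrt N)$. If the game is monotone, $\int\lambda_+$ can be replaced by $\Lambda$. If $q=2$, both statements also hold for $Z_N$.

**Corollary 1.** Suppose that $\lambda\ge0$ or that the game is monotone. If $\Lambda>0$, then
$$N^{-1/2}\log Z_N^{\rm b}\to\Lambda\quad\text{in probability}.$$
If $\Lambda<0$, then $Z_N^{\rm b}=0$ whp. The same conclusions hold for $Z_N$ if, in addition, $q=2$, or the game is strictly monotone, or $\mathbf W$ is constant with $m>0$.

For nonnegative weights and $\kappa=0$ we have $\lambda>0$. In this case, exact pure equilibria exist whp for every digraphon satisfying Assumption 1.

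The proof of Theorem 1 uses two lemmas, which are proved in the Appendix. The first provides candidate profiles.

**Lemma 2.** There is a set $S$ of balanced and equitable profiles with $|S|\ge q^Ne^{-N^{0.485}}$ such that, for all $\sigma\in S$, all $i$ and $f\in\{m,v,w\}$,
$$|F^f_i(\sigma)|\le N^{0.03},\qquad p_i(\sigma)=\tfrac1q+O(N^{-0.47}),\qquad \prod_ip_i(\sigma)\ge q^{-N}e^{(\Lambda-o(1))\sqrt N}.$$

The second controls pairs $\sigma,\tau\in S$. Put
$$\rho_i:=\frac{\mathbb P(E_i(\sigma)\cap E_i(\tau))}{p_i(\sigma)p_i(\tau)},\qquad\zeta_j:=q\,\chi(\sigma_j)\chi(\tau_j)^\top .$$
The *overlaps* of the pair are the matrices $\sum_jK_j\zeta_j$, where for some $i$
$$K_j=\frac{v(x_j,x_i)}{\sum_lv(x_l,x_i)},\qquad K_j=\frac{w(x_j,x_i)}{N(1+\sup|w|)},\qquad\text{or}\qquad K_j=\frac1N .$$
In each case $\sum_j|K_j|\le1$ and $|K_j|\le C/N$. Overlaps of the first kind are denoted by $R_i$, and $r=r(\sigma,\tau)$ is the largest operator norm of any overlap.

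Let $d(\sigma,\tau)$ be the Hamming distance, minimized over relabelings of the locations in $\tau$. Given $\eta>0$, the pair is *near* if $d<N^{0.4}$, *far* if $d\ge\eta N$, and *intermediate* otherwise.

**Lemma 3.** There are $\eta,c_0>0$ such that the following holds for large $N$ and all $I\subsetneq[N]$. Let $n=N-|I|$, and let $\Phi$ be either of the functions
$$\Phi_1:=Nr^2,\qquad\Phi_2:=\sqrt{N/n}\,\sum_{i\notin I}(\rho_i-1).$$
Then
$$\frac1{|S|^2}\sum_{\rm far}e^{c_0\Phi}\prod_{i\in I}\rho_i\le e^{N^{0.49}},\qquad\frac1{|S|^2}\sum_{\rm intermediate}\ \prod_{i\in I}\rho_i\le e^{-N^{0.6}}.$$

*Proof of Theorem 1.* Reveal the agents, together with their incoming edges, in an independent uniformly random order. Let $I_t$ be the set of the first $t$ agents and $(\mathcal F_t)$ the resulting filtration. Consider the martingale
$$L_t:=\frac1{|S|}\sum_{\sigma\in S}\prod_{i\in I_t}\frac{\mathbf 1_{E_i(\sigma)}}{p_i(\sigma)} .$$
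The set $S$ contains at least $L_N|S|\min_{\sigma\in S}\prod_ip_i(\sigma)$ equilibria. By Lemma 2, it suffices to show that $D_t:=-\log L_t$ satisfies $D_N\le N^{0.495}$ whp.

While $L_t>0$, normalize the summands of $L_t$ to a probability measure $\nu_t$ on $S$. Write $\langle\cdot\rangle_t$ for the average under $\nu_t\otimes\nu_t$, and put $X_{t+1}:=L_{t+1}/L_t$. By Lemma 3 with $I=I_t$ and Markov's inequality, whp all $t<N$ satisfy
$$L_t^2\langle e^{c_0\Phi}\mathbf 1_{\rm far}\rangle_t\le N^2e^{N^{0.49}},\qquad L_t^2\langle\mathbf 1_{\rm intermediate}\rangle_t\le N^2e^{-N^{0.6}}\tag{4}$$
for both choices of $\Phi$. The left sides are read as zero if $L_t=0$.

Call $t<N$ *good* if (4) holds, $D_t\le N^{0.495}$ and $X_1,\dots,X_t\ge\frac12$. Let $t^*$ be the first time that is not good, or $N$ if there is none.

*Variance of one step.* Let $t$ be good. By Lemma 2, every atom of $\nu_t$ has mass at most $e^{-(\Lambda-o(1))\sqrt N}$. Each profile is near only $e^{O(N^{0.4}\log N)}$ others. Since $\Lambda>0$, this and (4) give $\langle\mathbf 1_{\rm far}\rangle_t\ge1-N^{-2}$.

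We have $|\Phi|\le CN$, so Jensen's inequality on the far pairs yields $\langle\Phi\rangle_t\le C(D_t^++N^{0.49})$. The next agent is uniform outside $I_t$. Hence
$$\langle r^2\rangle_t\le N^{-1/2},\qquad \mathbb E[(X_{t+1}-1)^2\mid\mathcal F_t]=\frac{\sum_{i\notin I_t}\langle\rho_i-1\rangle_t}{N-t}\le\frac{C(D_t^++N^{0.49})}{\sqrt{N(N-t)}}.\tag{5}$$

*Lower tail of one step.* Let $t$ be good, and condition on $\mathcal F_t$ and on the next agent $i$. Define
$$G_\sigma:=N^{-1/2}\Big(\min_{b\ne\sigma_i}H_i^b(\sigma)-H_i^{\sigma_i}(\sigma)-\kappa\Big),\qquad f_u:=\int\min\{G_\sigma,u\}\,\nu_t(\mathrm d\sigma).$$
Each $f_u$ is a concave function of $(A_{ji})_{j\ne i}$. Changing this vector by $y$ changes $f_u$ by at most
$$N^{-1/2}\sum_b\int\Big|\sum_jy_j\chi_b(\sigma_j)\Big|\,\nu_t(\mathrm d\sigma)\le C|y|\langle r\rangle_t^{1/2}\le CN^{-1/8}|y| .$$
For the first inequality, write each absolute value as multiplication by a sign and apply Cauchy-Schwarz in $j$. The square of the resulting vector norm is bounded using the overlap with $K_j=1/N$.

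Talagrand's inequality [12] states that a concave $L$-Lipschitz function of independent, uniformly bounded variables deviates from its mean by more than $\delta$ with probability at most $Ce^{-c\delta^2/L^2}$. Now
$$X_{t+1}\ge(q-o(1))\,(f_u-f_0)/u .$$
For a small fixed $u>0$, the right side has mean at least $(q-o(1))\min_{\sigma\in S}\mathbb P(G_\sigma\ge u)\ge\frac34$ by the central limit theorem. Thus $X_{t+1}<\frac12$ has conditional probability at most $Ce^{-cN^{1/4}}$. It follows that whp $X_t\ge\frac12$ for all $t\le t^*$.

*Summing the steps.* Put
$$Y_t:=\max_{l\le t\wedge t^*}\Big|\sum_{j\le l}(X_j-1)\Big|+\sum_{j\le t\wedge t^*}(X_j-1)^2,\qquad y_t:=\mathbb E\sum_{j\le t\wedge t^*}(X_j-1)^2 .$$
For $x\ge\frac12$ we have $-\log x\le-(x-1)+(x-1)^2$. Therefore $D_t^+\le Y_t$ whenever $t\le t^*$ and $X_1,\dots,X_t\ge\frac12$. Doob's inequality gives $\mathbb EY_t\le2\sqrt{y_t}+y_t\le1+2y_t$. By (5),
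$$y_{t+1}-y_t\le\frac{C(y_t+N^{0.49})}{\sqrt{N(N-t)}} .$$
Since $\sum_{t<N}(N(N-t))^{-1/2}\le2$, Gronwall's inequality yields $y_N\le CN^{0.49}$. So $Y_N\le N^{0.495}$ whp. Together with (4) and the lower tail bound, this shows that whp $t^*=N$ and $D_N\le N^{0.495}$. ∎

*Proof of Theorem 2.* We use a standard inequality. Suppose $z$ consists of independent centered blocks of norm at most $K$, and $\Gamma\succeq0$ satisfies $K^2\|\Gamma\|\le c$. Then
$$\mathbb Ee^{z\cdot\Gamma z}\le e^{CK^2\operatorname{tr}\Gamma}.\tag{6}$$
To see this, write $e^{z\cdot\Gamma z}=\mathbb E_g\exp(\sqrt2\,z\cdot\Gamma^{1/2}g)$, apply Hoeffding's lemma to $z$, and integrate over $g$.

*Cells.* Let $\mathbf M_{ij}:=m(x_j,x_i)/\sqrt N$ and regard $\chi(\sigma)$ as an $N\times q$ matrix, so that $\theta(\sigma)=\mathbf M\chi(\sigma)$. Rounding $x_j$ to one of $l$ grid points approximates $\mathbf M$ by a matrix of rank at most $l$, with squared Frobenius error $CN/l^2$. Hence the $l$-th singular value of $\mathbf M$ is at most $C\sqrt N\,l^{-3/2}$.

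Let $\mathbf P$ project onto the first $\lceil N^{0.4}\rceil$ right singular vectors, and put $B:=\mathbf M(\mathrm{Id}-\mathbf P)$. Then $\|B\|\le CN^{-0.1}$, and $B$ has trace norm at most $CN^{0.3}$.

By Lemma 5 of the Appendix and a volume bound, the balanced profiles split into $e^{O(N^{0.4}\log N)}$ cells in which each $V_i(\sigma)$ varies by $O(N^{-0.6})$ and $\mathbf P\chi(\sigma)$ varies by at most $N^{-2}$. Fix a cell $\mathcal C$ and $\sigma^*\in\mathcal C$. Put $\theta^0:=\mathbf{MP}\chi(\sigma^*)$ and
$$P_i(a,y):=\Pi_i(a,\theta_i^0+y,V_i(\sigma^*))+\varepsilon_NN^{-1/2}.$$
If $\varepsilon_N\ge N^{-1/4}$ tends to zero slowly enough, Lemma 1 gives $p_i(\sigma)\le P_i(\sigma_i,(B\chi(\sigma))_i)$ on $\mathcal C$.

The derivatives of $\Pi_i$ in $\theta$ are expectations of $\mathbf 1_{\{a^*=a\}}$ times polynomials in $g$. Splitting at $|g|=\log N$ shows that $P_i\ge c(\mathbb P(a^*=a)+N^{-1})$. It also shows that the first two derivatives of $P_i$ are at most $C(\log N)^5P_i$. So the first two derivatives of $\log P_i$ are bounded by $K:=(\log N)^{11}$.

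*Comparison with a product measure.* Let $\mu_y$ be the product measure on profiles with marginals proportional to $P_i(\cdot,y_i)$. By Brouwer's theorem there is $y$ with $y=Bu$, where $u:=\mathbb E_{\mu_y}\chi(\sigma)$. Write $\mu=\mu_y$, $\xi:=\chi(\sigma)-u$ and $h_i:=\nabla\log P_i(\sigma_i,y_i)$. Taylor's theorem gives
$$\prod_iP_i(\sigma_i,(B\chi(\sigma))_i)\le e^{h\cdot B\xi+K|B\xi|^2}\prod_iP_i(\sigma_i,y_i).$$
By (3), $\mathbb E_\mu h_i=O(N^{-1/2})$, so $|\mathbb E_\mu h|\le C$. With $\tilde h:=h-\mathbb E_\mu h$, the exponent is therefore at most
$$C+\tfrac12\tilde h\cdot(BB^\top)^{1/2}\tilde h+\tfrac12\xi\cdot(B^\top B)^{1/2}\xi+(K+1)|B\xi|^2 .$$
The quadratic form here has norm $O(N^{-0.1})$ and trace $O(N^{0.3})$. Put $\bar\theta:=\theta^0+y$. Cauchy-Schwarz, (6) and (3) yield
$$\sum_{\sigma\in\mathcal C}\prod_ip_i(\sigma)\le\mu(\mathcal C)^{1/2}\exp\Big(\frac1{\sqrt N}\sum_i\lambda(x_i)\psi(\bar\theta_i,V_i(\sigma^*))+o(\sqrt N)\Big).\tag{7}$$
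Since $0\le\psi\le1$, summing over the cells proves the first claim.

*Monotone games.* Cells with $\mu(\mathcal C)\le e^{-N^{0.6}}$ are negligible in (7). For the other cells we show that $\bar a:=N^{-1}\sum_i|\bar\theta_i|\to0$ uniformly. Then $\psi=1-o(1)$ for all but $o(N)$ agents, and the second claim follows.

Inequality (6) with $\Gamma=c\mathbf P$ gives $\mu(|\mathbf P\xi|>CN^{0.3})<e^{-N^{0.6}}$. Hence $u':=u+\mathbf P(\chi(\sigma^*)-u)$ satisfies $|u'-u|\le CN^{0.3}$. Moreover $\bar\theta=\mathbf Mu'$. Since $m$ is continuous, monotonicity implies $u'\cdot\bar\theta\ge0$.

Suppose that $\bar a\ge2\varepsilon$. The function $\phi_i(\theta):=\mathbb E\min_b(\theta_b+s(x_i)g_b/\sqrt q)$ is strictly concave on $\mathbf 1^\perp$ and, by symmetry, maximal at $0$. Its gradient at $\bar\theta_i$ is $u_i+o(1)$. We have $\theta\cdot\nabla\phi_i(\theta)\le\phi_i(\theta)-\phi_i(0)$, which is nonpositive and is at most $-c_\varepsilon|\theta|$ for $|\theta|\ge\varepsilon$. Therefore $u\cdot\bar\theta\le-c'_\varepsilon N\bar a$.

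On the other hand, $\bar\theta=\mathbf Mu'$ gives $|\bar\theta_i|\le C\sqrt N$ and $|\bar\theta_i-\bar\theta_l|\le C\sqrt N|x_i-x_l|$. If $\Theta:=\max_i|\bar\theta_i|\ge N^{0.02}$, then at least $c\Theta\sqrt N$ agents have $|\bar\theta_l|\ge\Theta/2$. So in every case $\Theta\le CN^{1/4}\bar a^{1/2}$, and thus $|\bar\theta|\le CN^{5/8}\bar a^{3/4}$. We obtain
$$0\le u'\cdot\bar\theta\le-c'_\varepsilon N\bar a+CN^{0.925}\bar a^{3/4},$$
which is impossible for large $N$.

*Two locations.* For $q=2$ and arbitrary $\sigma$, apply Lemma 4 to the single signed sum $H_i^1-H_i^2$, whose variance does not depend on $\sigma$. Lemma 1 and (3) then hold with two changes. Both $V_{i,b}$ become $\frac1{2N}\sum_jv(x_j,x_i)$, and the cubic term becomes $t_i(\sigma)\mathrm{He}((g_1-g_2)/\sqrt2)$. Here $t_i(\sigma)$ is a fixed bounded multiple of $F^w_{i,1}(\sigma)/N$, which Lemma 5 determines up to $O(N^{-0.6})$ in each cell. The argument above now applies to all profiles. ∎

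*Proof of Corollary 1.* The claims for $Z_N^{\rm b}$, and for $q=2$, follow from the two theorems and Markov's inequality.

For the remaining cases, note that every $\kappa$-equilibrium satisfies
$$\sum_{i\ne j}A_{ji}\,\chi(\sigma_i)\cdot\chi(\sigma_j)=\sum_i\Big(H_i^{\sigma_i}-\frac1q\sum_bH_i^b\Big)\le|\kappa|N .$$
By Hoeffding's inequality and a union bound over profiles, whp all $\kappa$-equilibria therefore satisfy
$$\sum_{i,j}m(x_j,x_i)\,\chi(\sigma_i)\cdot\chi(\sigma_j)\le CN^{3/2}.\tag{8}$$
Under strict monotonicity, (8) forces every weak limit of the step functions $\alpha\mapsto\chi(\sigma_{\lceil N\alpha\rceil})$ to vanish. So these profiles are balanced if $\delta_N\to0$ slowly enough.

If $\mathbf W$ is constant with $m>0$, then (8) forces class sizes $N/q+O(N^{3/4})$. The product $\prod_ip_i(\sigma)$ depends only on these sizes, and most profiles with such sizes are balanced for $\delta_N=N^{-1/5}$. Hence the expected number of equilibria satisfying (8) is at most $2\,\mathbb EZ_N^{\rm b}$. ∎

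## VI. Examples

In the examples with $q=2$ we use $\sqrt2\gamma_2=\sqrt{2/\pi}$.

*a) Attachment digraphons.* Both three-color digraphons of [1], with weights $0,1,2$, have $(1,0)$ as their only degenerate point. So Theorem 1 applies to them for every $q$. The double rotated uniform attachment digraphon has $W^2=\frac12(1-\beta(1-\alpha))$ and $W^3=\frac12(1-(1-\beta)\alpha)$. For $q=2$, the total number of exact pure equilibria is $e^{(\Lambda+o(1))\sqrt N}$ with
$$\Lambda=\sqrt{\frac2\pi}\int_0^1\frac{2-\frac32\alpha(1-\alpha)}{\sqrt{2/3-\alpha^2/4}}\,\mathrm d\alpha\approx1.84 .$$

*b) Colors with the same mean.* Give the weights $0,1,2$ the constant probabilities $a,1-2a,a$, where $0<a<\frac12$. The limiting game does not depend on $a$. For $\kappa=0$, however, $\Lambda=\frac32\gamma_q\sqrt{q/(2a)}$. The count thus depends on the colored digraphon beyond its mean weight.

*c) Random digraphs.* Let each edge be present with a fixed probability $p\in(0,1)$, and let $q=2$. After reversing all edges, the pure equilibria are the majority 2-colorings of [5]. Whp their number, and also the number of majority bisections, is
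$$\exp\Big(\Big(\frac{1+2p}{\sqrt{2\pi p(1-p)}}+o(1)\Big)\sqrt N\Big).$$
Taking $\kappa=1$ shows that, for every $q$, strict equilibria exist whp if $p>\frac12$ and whp do not exist if $p<\frac12$.

*d) Tournaments.* Independent sampling cannot be replaced by the cut norm convergence assumed in [1]. A uniformly random tournament has the same limit as example c) with $p=\frac12$. For $q=2$ and class sizes $n_1,n_2$,
$$\sum_i\big(H_i^{3-\sigma_i}-H_i^{\sigma_i}\big)=n_1n_2-\tbinom{n_1}2-\tbinom{n_2}2\le\tfrac N2 .$$
In an equilibrium the summands are nonnegative integers, so they vanish on some set $U$ of $\lfloor N/2\rfloor$ agents. Given $\sigma$, $U$ and the edges inside $U$, these are independent events of probability $O(N^{-1/2})$. A union bound over the at most $4^N$ pairs $(\sigma,U)$ shows that whp no pure equilibrium exists.

## VII. Conclusion

We have shown that the symmetric Beach game on a sampled colored digraph has exact pure equilibria, and that the diagonal and the variances of the digraphon determine their number at scale $e^{\sqrt N}$. The results do not cover the critical case $\Lambda=0$, or digraphons for which $s$ vanishes somewhere, such as the two-color example of [1]. For $q\ge3$, unbalanced equilibria are controlled only in the cases listed in Corollary 1. Locations of unequal value and movement costs over several periods are natural next steps.

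## Appendix

We begin with an Edgeworth expansion with continuity correction.

**Lemma 4.** Fix $\eta>0$, $d\in\mathbb N$ and a set $\mathcal L$ of linearly independent linear forms on $\mathbb R^d$ with coefficients in $\{0,\pm1\}$. For an agent $i$, let $Y_1,\dots,Y_d$ be sums of terms $\pm A_{ji}$ over disjoint sets of at least $\eta N$ indices $j$. Denote their first three cumulants by $M_l,V_l,T_l$, and put $G_l:=M_l+\sqrt{V_l}\,g_l$ with independent standard Gaussians $g_l$. Then, uniformly,
$$\mathbb P(\ell(Y)\ge\kappa\ \forall\ell\in\mathcal L)=\mathbb E\Big[\mathbf 1_{\{\ell(G)\ge\kappa-1/2\ \forall\ell\in\mathcal L\}}\Big(1+\sum_l\frac{T_l\,\mathrm{He}(g_l)}{6V_l^{3/2}}\Big)\Big]+O(N^{-0.9}).$$

*Proof.* By (1), $V_l\ge cN$, and the characteristic function of $Y_l-M_l$ is exponentially small for $\varepsilon\le|t|\le\pi$. For $|t|\le\varepsilon$ with $\varepsilon$ small, it differs from $e^{-V_lt^2/2}(1-\mathrm iT_lt^3/6)$ by at most $C(Nt^4+N^2t^6)e^{-cNt^2}$. Fourier inversion gives the local Edgeworth expansion of $Y_l$ with error $O(N^{-3/2})$.

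Use this expansion within distance $N^{0.55}$ of the mean and Hoeffding's inequality elsewhere. We obtain $\sum_{z\in\mathbb Z^d}|\mathbb P(Y=z)-\varphi(z)|=O(N^{-0.9})$, where $\varphi$ is the density of $G$ multiplied by the polynomial factor in the statement. For $j\le2$,
$$|\nabla^j\varphi(y)|\le CN^{-(d+j)/2}e^{-c|y-M|^2/N}.$$

Let $h$ be the indicator of $\{\ell\ge\kappa-\frac12\ \forall\ell\in\mathcal L\}$, and let $U$ be uniform on $[-\frac12,\frac12]^d$. Then
$$\sum_zh(z)\varphi(z)-\int h\varphi=\sum_z\varphi(z)\big(h(z)-\mathbb Eh(z+U)\big)-\sum_z\mathbb E\big[h(z+U)(\varphi(z+U)-\varphi(z))\big].$$
In the last sum, the linear term cancels on cubes where $h$ is constant. The other cubes lie in slabs of bounded width around the hyperplanes $\ell=\kappa-\frac12$. By the derivative bounds, both parts are $O(1/N)$.

Only these slabs contribute to the first sum on the right. Points within bounded distance of two hyperplanes contribute $O(1/N)$. Near a single hyperplane $\ell=\kappa-\frac12$, pair $z$ with $z+(2\kappa-1-2\ell(z))e$, where $e\in\mathbb Z^d$ is fixed with $\ell(e)=1$. By the symmetry of $U$, the factors $h(z)-\mathbb Eh(z+U)$ of paired points are opposite. The gradient bound then gives a total of $O(1/N)$. ∎

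**Lemma 5.** For a Lipschitz kernel $f$, the cube $[-1,1]^N$ splits into $e^{O(N^{0.4}\log N)}$ cells in each of which all sums $\sum_jf(x_j,x_i)z_j$, $i\in[N]$, vary by $O(N^{0.4})$.

*Proof.* Divide $[0,1]$ into $\lceil N^{0.4}\rceil$ equal intervals. Write $f=\bar f+\tilde f$, where $\bar f$ rounds the first argument to the left endpoint of its interval. Fixing the sum of the $z_j$ over each interval up to one handles $\bar f$.

The seminorm $\|z\|_*:=\max_i|\sum_j\tilde f(x_j,x_i)z_j|$ satisfies $\mathbb E\|g\|_*\le CN^{0.1}\sqrt{\log N}$ for a standard Gaussian $g\in\mathbb R^N$. The dual Sudakov inequality [13, Section 3.3] covers the Euclidean ball of radius $\sqrt N$ by $\exp(CN(\mathbb E\|g\|_*)^2/\delta^2)$ balls of $\|\cdot\|_*$-radius $\delta$. Take $\delta=N^{0.4}$. ∎

*Proof of Lemma 2.* Split the agents into $O(N^{0.48})$ consecutive blocks whose sizes are multiples of $q$ and at most $CN^{0.52}$. Place the fewer than $q$ remaining agents at distinct fixed locations. Choose a uniformly random equipartition of each block, independently over blocks. The resulting profile is uniform on a set of $q^Ne^{-O(N^{0.48}\log N)}$ balanced and equitable profiles.

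Within a block, $\sum_j\chi(\sigma_j)=0$ and $f(\cdot,x_i)$ varies by $O(N^{-0.48})$. By Hoeffding's bound for sampling without replacement [14], $F_i^f$ is subgaussian with variance proxy $CN^{0.04}$, up to a bounded term. So all bounds $|F_i^f|\le N^{0.03}$ hold except with probability $e^{-cN^{0.02}}$.

When they hold, $\theta_i=O(N^{-0.47})$, and the $V_{i,b}$ are within $O(N^{-0.97})$ of a common value independent of $\sigma$. Expand Lemma 1 at this symmetric point, using $\theta_i\perp\mathbf 1$. This gives $p_i=1/q+O(N^{-0.47})$ and
$$\sum_i\log(qp_i(\sigma))=\Lambda\sqrt N-\frac{X(\sigma)}{\sqrt N}+o(\sqrt N),\qquad X(\sigma):=\sum_ib_i\,\chi(\sigma_i)\cdot F_i^m(\sigma),$$
where the $b_i$ are bounded and independent of $\sigma$.

For $i$ in a block, $\mathbb E[\chi(\sigma_i)\cdot\chi(\sigma_j)]$ vanishes unless $j$ lies in the same block. Within the block, these numbers have sum zero and absolute sum at most two. Hence $\mathbb EX=O(N^{0.52})$. Since $|X|\le CN^2$, Markov's inequality gives $\mathbb P(X\le\mathbb EX+1)\ge cN^{-2}$. Let $S$ consist of the profiles that satisfy this inequality and the bounds on $F_i^f$. ∎

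*Proof of Lemma 3.* For $\sigma,\tau\in S$ and an agent $i$, let $C_{ab}:=\{j:\sigma_j=a,\ \tau_j=b\}$ and $Y_{ab}:=\sum_{j\in C_{ab}\setminus\{i\}}A_{ji}$. The row sums of $Y$ are the $H_i^a(\sigma)$, and its column sums are the $H_i^b(\tau)$.

*Step 1: intermediate pairs.* Relabel the locations of $\tau$ so that it differs from $\sigma$ on a set $D$ of size $d\in[N^{0.4},\eta N]$. The constants in this step do not depend on $\eta$, provided it is small.

Some $C_{bb'}$ with $b\ne b'$ has at least $d/q^2$ elements. By (1) and averaging, at least $cN$ agents $i\notin D$ satisfy $\operatorname{Var}Y_{bb'}\ge cd$. Fix such an agent. Put $a=\sigma_i$, choose $e\in\{b,b'\}\setminus\{a\}$, and let
$$\Delta:=(H_i^e-H_i^a)(\sigma)-(H_i^e-H_i^a)(\tau).$$
This variable depends only on edges from $D$. Its mean is $O(N^{0.03})$, and its variance is of order $d$ because $Y_{bb'}$ has a nonzero coefficient. By the central limit theorem and Chebyshev's inequality, with probability at least $c$ we have $\Delta\ge\sqrt d$ while all off-diagonal entries of $Y$ are within $C\sqrt d$ of their means.

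Condition on such an outcome. By the local expansion for the independent diagonal entries of $Y$, the event
$$E_i(\sigma)\cap\{(H_i^e-H_i^a)(\sigma)<\kappa+\sqrt d\}$$
has probability at least $c\sqrt{d/N}$. On this event, $E_i(\tau)$ fails.

Thus $\rho_i\le q(1+CN^{-0.47}-c\sqrt{d/N})$ for these agents, while $\rho_i\le q(1+CN^{-0.47})$ for all agents. Both bounds exceed one, so for every $I$
$$\prod_{i\in I}\rho_i\le q^N\exp\big(CN^{0.53}-c\sqrt{dN}\big).$$
The number of profiles at distance $d$ from $\sigma$ is at most $q!\binom Ndq^d$, which is at most $\exp(\frac c2\sqrt{dN})$ for small $\eta$. Since $\sqrt{dN}\ge N^{0.7}$, the second inequality of the lemma follows. We fix this $\eta$.

*Step 2: Gaussian approximation.* For a linear map $R$ on $\mathbf 1^\perp$, let $g,g'$ be jointly Gaussian standard vectors in $\mathbf 1^\perp$ with cross-covariance $R/\max\{1,\|R\|\}$. Let $Q_R$ be the law of $(\arg\min g,\arg\min g')$. It is continuous in $R$ and smooth for $\|R\|<1$, and $q^2Q_R=1+O(\|R\|)$. We claim that, uniformly,
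$$|\rho_i-q^2Q_{R_i}(\sigma_i,\tau_i)|\le o(1)\,r^2+CN^{-0.6}.\tag{9}$$

Project the row and column sums of $Y$ onto $\mathbf 1^\perp$ and divide them by $(\sum_jv(x_j,x_i)/q)^{1/2}$. By Lemma 2, the resulting vectors have means $O(N^{-0.47})$, covariances $\mathrm{Id}+O(N^{-0.97})$ and cross-covariance $R_i+O(1/N)$. For any fixed $r_0>0$, the central limit theorem therefore gives (9) when $r\ge r_0$.

Let $r<r_0$ with $r_0$ small. The variances of the $Y_{ab}$ then agree up to $O(Nr+N^{0.03})$, and so do their third cumulants. In particular, each $C_{ab}$ has linear size. So Lemma 4 applies to $E_i(\sigma)\cap E_i(\tau)$, as well as to the two single events.

With zero means and thresholds and equal cumulants, the cubic corrections vanish. Indeed, by symmetry they are equal for all values of $(\sigma_i,\tau_i)$, and they sum to zero. At the actual parameters they are therefore $O(N^{-1/2}(r+N^{-0.47}))$.

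In the Gaussian main terms, the covariance of the two indicators is a smooth function of the parameters. It vanishes when the cross-covariance is zero, so its derivatives in the other parameters are $O(r+1/N)$. Consequently
$$\operatorname{Cov}(\mathbf 1_{E_i(\sigma)},\mathbf 1_{E_i(\tau)})=Q_{R_i}(\sigma_i,\tau_i)-q^{-2}+O(rN^{-0.47}+N^{-0.9}).$$
Divide by $p_i(\sigma)p_i(\tau)$ and use $rN^{-0.47}\le N^{-0.3}r^2+N^{-0.64}$. This proves (9).

*Step 3: contraction.* Let $\mathcal T(R):=q\sum_{a,b}Q_R(a,b)\chi(a)\chi(b)^\top$. We show that there is $c_1>0$ such that, for large $N$, all far pairs and all $i$,
$$\|\mathcal T(R_i)\|\le(1-c_1)\|R_i\|.\tag{10}$$

For a unit vector $u\in\mathbf 1^\perp$, the function $f_u(g):=\sqrt q\,u_{\arg\min g}$ has mean zero and variance one. We have $u\cdot\mathcal T(R)u'=\mathbb Ef_u(g)f_{u'}(g')$. No $f_u$ is linear, so by compactness its degree-one Hermite part has variance at most some $\beta_0<1$ independent of $u$. The degree-$l$ parts have correlation at most $\|R\|^l$. Hence
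$$\|\mathcal T(R)\|\le\beta_0\|R\|+(1-\beta_0)\|R\|^2\qquad\text{for }\|R\|\le1 .$$

Suppose that $\|R\|=\|\mathcal T(R)\|=1$. Then $f_u(g)=f_{u'}(g')$ almost surely for some $u,u'$. If $R$ is not orthogonal, the law of $g$ given $g'$ is equivalent to its translates along some nonzero $z\in\mathbf 1^\perp$. Thus $f_u(g+tz)=f_u(g)$ almost surely for each $t$.

Realize $g$ as the projection of a vector with independent coordinates, and let $t\to\pm\infty$. Then $f_u(g)$ is a function of the coordinates where $z$ is smallest, and also of those where $z$ is largest. These sets are disjoint, so $f_u$ is constant, a contradiction. Hence $R$ is orthogonal.

By compactness, (10) follows once we exclude that overlaps $R_i$ of far pairs converge to an orthogonal $R$. For any limit $R$, the matrix $R+\mathbf 1\mathbf 1^\top/q$ is the limit of $\big(q\operatorname{Var}Y_{ab}/\sum_jv(x_j,x_i)\big)_{a,b}$ and is doubly stochastic. If it is also orthogonal, it is a permutation matrix. Then the at least $\eta N$ agents that disagree with this permutation carry variance $o(N)$, contrary to (1).

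*Step 4: far pairs.* Apply Lemma 5 to the entries of $\zeta_j/q$ and the kernels $v,w,1$. This splits the far pairs into $e^{O(N^{0.4}\log N)}$ cells in which all overlaps vary by $O(N^{-0.6})$. Fix a cell $\mathcal C$ and a pair in it, with values $R_i^*$ and $r_*$. By (9) and the regularity of $Q_R$, all pairs in $\mathcal C$ satisfy
$$|\rho_i-q^2Q_{R_i^*}(\sigma_i,\tau_i)|\le\varepsilon:=o(1)\,r_*^2+CN^{-0.6}.$$

Let $\mu$ be the product measure on $([q]^2)^N$ whose marginal is $(Q_{R_i^*}+\varepsilon/q^2)/(1+\varepsilon)$ for $i\in I$ and uniform for $i\notin I$. Then
$$q^{-2N}\sum_{\mathcal C}e^{c_0\Phi}\prod_{i\in I}\rho_i\le e^{N\varepsilon}\,\mathbb E_\mu[\mathbf 1_{\mathcal C}\,e^{c_0\Phi}].\tag{11}$$

By (10), $\|\mathbb E_\mu\zeta_j\|\le(1-c_1)r_*$ for all $j$. The same bound holds for the mean of every overlap, since $\sum_j|K_j|\le1$. On $\mathcal C$, however, one fixed overlap tested against two fixed unit vectors is at least $r_*-CN^{-0.6}$. Hoeffding's inequality gives $\mu(\mathcal C)\le Ce^{-c_2Nr_*^2}$ for some $c_2>0$.

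On $\mathcal C$ we have $\Phi_1\le2Nr_*^2+1$ and $\Phi_2\le N\varepsilon+\Psi$, where
$$\Psi:=\sqrt{N/n}\,\sum_{i\notin I}\big(q^2Q_{R_i^*}(\sigma_i,\tau_i)-1\big).$$
Under $\mu$, the summands of $\Psi$ are independent, centered and $O(r_*)$. So $\mathbb E_\mu e^{2c_0\Psi}\le e^{Cc_0^2Nr_*^2}$. By Cauchy-Schwarz, for either choice of $\Phi$ the right side of (11) is at most
$$C\exp\big(2N\varepsilon+(2c_0+Cc_0^2-c_2/2)Nr_*^2\big).$$
For small $c_0$, this is at most $e^{CN^{0.4}}$. Summing over the cells and multiplying by $q^{2N}/|S|^2\le e^{2N^{0.485}}$ proves the first inequality of the lemma. ∎
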